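\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On second-order necessary and sufficient optimality conditions for $C^1$ vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a second-order multiplier rule for strict local efficiency of order $2$ in $C^1$ vector optimization that uses the data only on the critical cone. It extends the sufficient condition of Tuyen, Yao, Wen and Xiao from one-dimensional critical cones to arbitrary ones, and from orthants to closed convex cones. Its hypotheses balance the continuity of the derivatives against error bounds for the linearized problem. Under metric subregularity the rule is also necessary and gives the exact growth constant. For polyhedral cones it needs no second-order differentiability when the derivatives are H\"older continuous with exponent above $1/2$, and a modified rule works above $\sqrt2-1$. Both exponents are sharp.
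\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

For a nonlinear program with $C^2$ data, quadratic growth at a stationary point is decided by the Hessians of the Lagrangians on the cone of critical directions; see \cite{BenTal,BS}. When the data are only $C^1$, a substitute for the Hessian is needed. A simple one is the \emph{second-order directional derivative} of Demyanov and Pevnyi \cite{DP},
\[
\phi''(x;d):=\lim_{t\downarrow0}\frac{2}{t^2}\big[\phi(x+td)-\phi(x)-t\nabla\phi(x)d\big],
\]
which is said to exist when the limit is finite. It depends on the values of $\phi$ on a single ray.

Sufficient conditions in terms of this derivative were proved for $C^{1,1}$ data by Ben-Tal and Zowe \cite{BZ} and by Ginchev and Ivanov \cite{GI}, who also showed that such conditions can fail for $C^1$ data. Jim\'enez and Novo \cite{JN} treated vector problems whose data have second-order Hadamard derivatives. Related results use Lipschitz or stable derivatives, or limits taken over all nearby directions; see \cite{BP,FL,GGR,GJN}.

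There are also characterizations that need no more than $C^1$ data, but they examine points outside the critical cone. Studniarski \cite{Stud} and Ivanov \cite{Ivanov} use lower Hadamard derivatives of the objective or of a merit function. Levitin, Milyutin and Osmolovskii \cite{LMO}, for inequality and equality constraints, evaluate the maximum of the Lagrangians along all almost admissible sequences of the nonlinear problem.

We consider the problem
\begin{equation}\label{VP}\tag{VP}
\min\nolimits_D\, f(x)\quad\text{s.t.}\quad x\in\F:=\{x\in X: g(x)\in-Q\},
\end{equation}
where $X\subset\R^n$ is open, $f\colon X\to\R^p$ and $g\colon X\to\R^m$ are $C^1$, and $D\subset\R^p$, $Q\subset\R^m$ are closed convex cones. For nonnegative orthants $D$ and $Q$, Tuyen, Yao, Wen and Xiao \cite[Theorem 2.1]{TYWX} proved that a multiplier rule (I) with Demyanov--Pevnyi derivatives implies strict local efficiency of order $2$, provided that a first-order condition (II) also holds. Both conditions are recalled below. We shall see that (II) forces the critical cone to be a ray or a line.

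Our main result, Theorem \ref{main}, removes this restriction, allows arbitrary cones $D$ and $Q$, and does not assume that second-order derivatives exist. Under metric subregularity it also gives the converse and the best growth constant. It contains \cite[Theorem 2.1]{TYWX} as well as the corresponding multiplier rules for stable derivatives and for Hadamard derivatives.

The remainder of this section fixes the notation and proves two lemmas. Section \ref{sec:main} contains the main theorem and its consequences. In Section \ref{sec:mod} we determine exactly when (I) alone is sufficient. For polyhedral cones we also find the H\"older exponent at which every test on the critical cone breaks down.

All norms are Euclidean, $\Sp$ is the unit sphere of $\R^n$, and $\inf\emptyset=+\infty$. We write $T(\F;\bar x)$ for the Bouligand tangent cone, and $D^*$, $Q^*$ for the positive dual cones. Throughout, $\bar x\in\F$ is fixed and
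\[
g(\bar x)=0.
\]
For inequality and equality constraints this only means that inactive inequalities are deleted. Cone reducible constraints, semidefinite ones among them, take this form locally after composition with a smooth map; see \cite[Section 3.4.4]{BS}.

\begin{definition}[see \cite{Jim}]
The point $\bar x$ is a \emph{strict local efficient solution of order $2$} of \eqref{VP} if the growth constant
\[
c(\bar x):=\liminf_{x\to\bar x,\ x\in\F\setminus\{\bar x\}}\frac{\dist(f(x)-f(\bar x),-D)}{\|x-\bar x\|^2}\in[0,+\infty]
\]
is positive. If $\bar x$ is isolated in $\F$, then $c(\bar x)=+\infty$.
\end{definition}

The \emph{metric subregularity constraint qualification} (MSCQ) holds if, for some $\kappa>0$,
\[
\dist(x,\F)\le\kappa\dist(g(x),-Q)\quad\text{for all $x$ near $\bar x$}.
\]
It follows from Robinson's condition, and so from the Mangasarian--Fromovitz condition \cite{BS}. We fix a number $N\ge1$. Whenever MSCQ is assumed, we take $N>\kappa\|\nabla f(\bar x)\|$. Put
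\[
h(z):=\big(f(\bar x+z)-f(\bar x),\,g(\bar x+z)\big),\quad A:=\nabla h(0),\quad r(z):=h(z)-Az,\quad K:=-(D\times Q).
\]
The \emph{critical cone} and the set of directions to be tested are
\[
\C:=\{d\in\R^n: Ad\in K\},\qquad \T:=T(\F;\bar x)\cap\C\cap\Sp .
\]
Next, let
\[
\Delta:=\{(\mu,\lambda)\in D^*\times Q^*:\|\mu\|\le1,\ \|\lambda\|\le N\},\qquad
\Lambda:=\{\nu\in\Delta:A^T\nu=0\}.
\]
Up to positive factors, the nonzero elements of $\Lambda$ are the Fritz John multipliers. The support function of $\Delta$ is
\[
\sigma(y_1,y_2)=\dist(y_1,-D)+N\dist(y_2,-Q).
\]
It is sublinear and Lipschitz, it vanishes on $K$, and $\sigma\ge\dist(\cdot,K)$. For a vector $b$, a matrix $B$ and $R\ge0$, the minimax theorem for biaffine functions on compact convex sets gives
\begin{equation}\label{minimax}
\min_{\|w\|\le R}\sigma(b+Bw)=\max_{\nu\in\Delta}\big[\langle\nu,b\rangle-R\|B^T\nu\|\big].
\end{equation}

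In this notation, \cite[Theorem 2.1]{TYWX} reads as follows. Let $D=\R^p_+$ and $Q=\R^m_+$, and let $A_l$ be the rows of $A$. Then $c(\bar x)>0$ if, for every $d\in\T$, the derivative $h''(0;d)$ exists and
\begin{itemize}
\item[(I)] there is $\nu\in\Lambda$ with $\langle\nu,h''(0;d)\rangle>0$;
\item[(II)] no nonzero $w\perp d$ satisfies $A_lw\le0$ for all $l$ with $A_ld=0$.
\end{itemize}

Our hypotheses involve three moduli. The first measures the continuity of $\nabla h$ at $0$.

\begin{definition}
A function $\omega$, defined for small $t>0$, is a \emph{gauge} if $\omega(t)\ge t$, $\omega(t)\to0$ as $t\downarrow0$, and
\begin{equation}\label{gauge}
\|r(z)-r(z')\|\le\omega(t)\|z-z'\|+o(t^2)\quad\text{uniformly in }\|z\|,\|z'\|\le2t.
\end{equation}
\end{definition}

By the mean value inequality, every problem \eqref{VP} has the gauge
\[
\omega_0(t):=t+\max_{\|z\|\le2t}\|\nabla h(z)-A\|.
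\]
The other two moduli are error bounds for the critical cone and for the multiplier set. They depend on $h$ only through $A$. For $s\ge0$, put
\begin{align*}
\rho(s)&:=\max\{\dist(y,\C):\|y\|\le1,\ \dist(Ay,K)\le s\},\\
\rho^*(s)&:=\max\{\dist(\nu,\Lambda):\nu\in\Delta,\ \|A^T\nu\|\le s\}.
\end{align*}

\begin{lemma}\label{lem:mod}
The function $\rho$ is nondecreasing, tends to $0$ as $s\downarrow0$, and satisfies
\begin{equation}\label{scale}
\rho(s')\le(1+s'/s)\,\rho(s)\qquad(s>0,\ s'\ge0).
\end{equation}
The same is true of $\rho^*$. If $D$ and $Q$ are polyhedral, then $\rho(s)+\rho^*(s)=O(s)$.
\end{lemma}

\begin{proof}
Both functions have the form $\max\{\dist(y,Z):y\in E,\ e(y)\le s\}$, where $E$ is compact and convex, $e\ge0$ is continuous and convex, and $Z=\{y\in E:e(y)=0\}\ne\emptyset$. For $\rho$, this uses the fact that the projection onto $\C$ maps the unit ball into itself. Monotonicity is clear, and compactness gives the limit $0$.

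Let $y\in E$ with $e(y)\le s'$, let $\bar y$ be its projection onto $Z$, and put $\eta=s/(s+s')$. The point $y'=\bar y+\eta(y-\bar y)\in E$ satisfies $e(y')\le s$ and $\dist(y',Z)=\eta\dist(y,Z)$. This proves \eqref{scale}.

Hoffman's lemma \cite{Hoffman} says that for each matrix $B$ the distance from $y$ to $\{v:Bv\le0\}$ is at most a constant times $\|(By)_+\|$. In the polyhedral case it gives $\rho(s)=O(s)$ directly. It also gives a constant $M$ such that each $\nu\in\Delta$ with $\|A^T\nu\|\le s$ lies within $Ms$ of some $\nu'\in D^*\times Q^*$ with $A^T\nu'=0$. Since $N\ge1$, we have $\nu'/(1+Ms)\in\Lambda$. Hence $\rho^*(s)=O(s)$.
\end{proof}

Part (b) of the next lemma is the usual exact penalty argument; compare \cite[Proposition 2.4.3]{Clarke}.

\begin{lemma}\label{lem:pen}
\textup{(a)} If $c(\bar x)<+\infty$, then there are $d\in\T$, $t_k\downarrow0$, $u_k\in\C\cap\Sp$ and $z_k\in\R^n$ such that $t_ku_k$ is the projection of $z_k$ onto $\C$ and
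\[
u_k\to d,\qquad \|z_k-t_ku_k\|=o(t_k),\qquad \sigma(h(z_k))/t_k^2\to c(\bar x).
\]
\textup{(b)} If MSCQ holds, then $c(\bar x)\le\liminf_k\sigma(h(z_k))/\|z_k\|^2$ whenever $0\ne z_k\to0$.
\end{lemma}

\begin{proof}
(a) Choose feasible points $\bar x+z_k$ realizing $c(\bar x)$, with $z_k/\|z_k\|\to d$. Then $d\in T(\F;\bar x)$ and $\sigma(h(z_k))/\|z_k\|^2\to c(\bar x)$. It follows that $\sigma(Ad)=0$, so $d\in\T$ and $\dist(z_k,\C)=o(\|z_k\|)$. For large $k$ the projection of $z_k$ onto $\C$ is therefore of the form $t_ku_k$, with $u_k\in\C\cap\Sp$, $u_k\to d$ and $t_k/\|z_k\|\to1$.

(b) We may assume that the lower limit is a finite limit. The set $\F$ is closed near $\bar x$, so for large $k$ it has a point $x_k$ nearest to $\bar x+z_k$. By MSCQ,
\[
\|x_k-\bar x-z_k\|\le\kappa\dist(g(\bar x+z_k),-Q)=O(\|z_k\|^2).
\]
Thus $\|x_k-\bar x\|/\|z_k\|\to1$. Since $f$ is Lipschitz near $\bar x$ with constant $N/\kappa$, the same estimate gives $\dist(f(x_k)-f(\bar x),-D)\le\sigma(h(z_k))$. The claim follows.
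\end{proof}

\section{Necessary and sufficient conditions for a strict local efficient solution of order $2$}\label{sec:main}

For $d\in\T$, the notation $(t,u)\to(0,d)$ always means that $t\downarrow0$ and $u\to d$ \emph{within} $\C\cap\Sp$, the value $u=d$ being allowed. For a real function $\varphi$ defined near $0$, put
\[
\varphi''_\C(d):=\liminf_{(t,u)\to(0,d)}\frac{2\varphi(tu)}{t^2}.
\]
We apply this to the maximum of the Lagrangians,
\[
L(z):=\max_{\nu\in\Lambda}\langle\nu,h(z)\rangle=\max_{\nu\in\Lambda}\langle\nu,r(z)\rangle .
\]

\begin{theorem}\label{main}
Let $\omega$ be a gauge. Consider the following hypotheses, each required for every $d\in\T$ as $(t,u)\to(0,d)$:
\begin{align}
\omega(t)\,\rho\big(t+t^{-1}\dist(-r(tu),K)\big)&=o(t),\label{H1}\tag{H1}\\
\|r(tu)\|\,\rho^*(\omega(t))&=o(t^2).\label{H2}\tag{H2}
\end{align}
\begin{itemize}
\item[\textup{(i)}] If \eqref{H1} holds and
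\begin{equation}\label{SOC}
L''_\C(d)>0\qquad\text{for all }d\in\T,
\end{equation}
then $\bar x$ is a strict local efficient solution of order $2$ of \eqref{VP}.
\item[\textup{(ii)}] If \eqref{H2} and MSCQ hold and $\bar x$ is a strict local efficient solution of order $2$, then \eqref{SOC} holds.
\item[\textup{(iii)}] If \eqref{H1}, \eqref{H2} and MSCQ hold, then
\[
c(\bar x)=\tfrac12\inf_{d\in\T}L''_\C(d).
\]
\end{itemize}
\end{theorem}

\begin{proof}
All three assertions follow from the two claims below.

\smallskip
\noindent\textbf{Claim 1.} \emph{If \eqref{H1} holds and $c(\bar x)<+\infty$, then $L''_\C(d)\le2c(\bar x)$ for some $d\in\T$.}

Take $d,t_k,u_k,z_k$ from Lemma \ref{lem:pen}(a), and put
\[
\omega_k:=\omega(t_k),\qquad \delta_k:=\frac{\|z_k-t_ku_k\|}{t_k},\qquad
\beta_k:=t_k+\frac{\dist(-r(t_ku_k),K)}{t_k},\qquad M:=c(\bar x)+1 .
\]
We consider only large $k$, so that $\|z_k\|\le2t_k$. Write
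\[
Az_k=h(z_k)-r(t_ku_k)-[r(z_k)-r(t_ku_k)].
\]
The function $\dist(\cdot,K)$ is sublinear, so \eqref{gauge} gives
\[
\dist(Az_k,K)\le\sigma(h(z_k))+\dist(-r(t_ku_k),K)+\omega_kt_k\delta_k+o(t_k^2)\le t_k(M\beta_k+\omega_k\delta_k).
\]
The point $z_k/(2t_k)$ lies in the unit ball, at distance $\delta_k/2$ from $\C$. By the definition of $\rho$ and by \eqref{scale},
\begin{equation}\label{absorb}
\frac{\delta_k}{2}\le\rho(M\beta_k+\omega_k\delta_k)\le(1+M)\rho(\beta_k)+\frac{\omega_k\rho(\beta_k)}{\beta_k}\,\delta_k .
\end{equation}
By \eqref{H1} we have $\omega_k\rho(\beta_k)=o(t_k)$, and $\beta_k\ge t_k$. So the last term of \eqref{absorb} is eventually at most $\delta_k/4$. Therefore $\delta_k\le4(1+M)\rho(\beta_k)$, and a second use of \eqref{H1} gives $\omega_k\delta_k=o(t_k)$.

It now follows from \eqref{gauge} that $r(z_k)-r(t_ku_k)=o(t_k^2)$. Since $\Lambda$ is a bounded subset of $\Delta$,
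\[
L(t_ku_k)=L(z_k)+o(t_k^2)\le\sigma(h(z_k))+o(t_k^2).
\]
Dividing by $t_k^2/2$ and letting $k\to\infty$ proves Claim 1.

\smallskip
\noindent\textbf{Claim 2.} \emph{If \eqref{H2} and MSCQ hold, then $2c(\bar x)\le L''_\C(d)$ for every $d\in\T$.}

Choose $(t_k,u_k)\to(0,d)$ realizing $L''_\C(d)$, and put
\[
\omega_k:=\omega(t_k),\qquad b_k:=r(t_ku_k),\qquad \varepsilon_k:=\|b_k\|\rho^*(\omega_k),\qquad R_k:=\varepsilon_k/\omega_k .
\]
Then $\varepsilon_k=o(t_k^2)$ by \eqref{H2}, and $R_k=o(t_k)$ because $\omega_k\ge t_k$. For every $\nu\in\Delta$, inequality \eqref{scale} for $\rho^*$ gives
\begin{align*}
\langle\nu,b_k\rangle&\le L(t_ku_k)+\|b_k\|\dist(\nu,\Lambda)\\
&\le L(t_ku_k)+\|b_k\|\Big(1+\frac{\|A^T\nu\|}{\omega_k}\Big)\rho^*(\omega_k)
=L(t_ku_k)+\varepsilon_k+R_k\|A^T\nu\|.
\end{align*}
By \eqref{minimax}, there is $w_k$ with $\|w_k\|\le R_k$ and $\sigma(b_k+Aw_k)\le L(t_ku_k)+\varepsilon_k$. Put $z_k:=t_ku_k+w_k$. Then $\|z_k\|/t_k\to1$ and
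\[
h(z_k)=t_kAu_k+(b_k+Aw_k)+[r(z_k)-r(t_ku_k)].
\]
The first term lies in $K$. By \eqref{gauge}, the last one has norm at most $\omega_kR_k+o(t_k^2)=o(t_k^2)$. Hence $\sigma(h(z_k))\le L(t_ku_k)+o(t_k^2)$, and Lemma \ref{lem:pen}(b) proves Claim 2.
\end{proof}

Recall that $\nabla h$ is \emph{stable} at $0$ if $\|\nabla h(z)-A\|=O(\|z\|)$. The map $h$ is \emph{second-order Hadamard differentiable} at $0$ if, for each $d\in\R^n$, the quotient $r(ty)/t^2$ has a finite limit as $t\downarrow0$ and $y\to d$ in $\R^n$.

\begin{corollary}\label{cor:cases}
In each of the following cases, \eqref{SOC} implies $c(\bar x)>0$. Under MSCQ the converse holds too, and $c(\bar x)=\frac12\inf_\T L''_\C$.
\begin{itemize}
\item[\textup{(a)}] $D$ and $Q$ are polyhedral, and $r(tu)=O(t^2)$ as $(t,u)\to(0,d)$ for each $d\in\T$.
\item[\textup{(b)}] $D$ and $Q$ are polyhedral, and $\|\nabla h(z)-A\|=o(\|z\|^{1/2})$.
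\item[\textup{(c)}] $r$ is as in \textup{(a)}, and $\rho(s)=O(s^\theta)$ and $\|\nabla h(z)-A\|=o(\|z\|^{1-\theta})$ for some $\theta\in(0,1]$.
\item[\textup{(d)}] $\nabla h$ is stable at $0$, or $h$ is second-order Hadamard differentiable at $0$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (b) we have $\omega_0(t)=o(t^{1/2})$ and $r(tu)=o(t^{3/2})$. Both hypotheses of Theorem \ref{main} then follow from Lemma \ref{lem:mod}.

In the other cases $r(tu)=O(t^2)$. By Lemma \ref{lem:mod}, \eqref{H2} holds for any gauge, and \eqref{H1} reduces to
\begin{equation}\label{balance}
\omega(t)\rho(t)=o(t).
\end{equation}
The gauge $\omega_0$ satisfies \eqref{balance} in cases (a) and (c), and also when $\nabla h$ is stable.

In the Hadamard case, $r(t\,\cdot)/t^2$ converges to a continuous map $q$, uniformly on bounded sets. Put $a(t):=(t+\rho(t))^{-1/2}$, which tends to $+\infty$. Since $q$ is bounded and uniformly continuous on the ball of radius $2$, we have $\|q(y)-q(y')\|\le a(t)\|y-y'\|+o(1)$ uniformly on that ball. Hence $\omega(t):=ta(t)\le\sqrt t$ is a gauge, and it satisfies \eqref{balance}.
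\end{proof}

The next corollary keeps the rule (I) unchanged and weakens (II).

\begin{corollary}\label{cor:radial}
Let $D$ and $Q$ be polyhedral, and suppose that for each $d\in\T$
\begin{itemize}
\item[\textup{(II$'$)}] $2r(tu)/t^2$ has a finite limit as $(t,u)\to(0,d)$.
\end{itemize}
If \textup{(I)} holds for all $d\in\T$, then $c(\bar x)>0$. Under MSCQ the converse holds too, and
\[
c(\bar x)=\tfrac12\inf_{d\in\T}\max_{\nu\in\Lambda}\langle\nu,h''(0;d)\rangle .
\]
Condition \textup{(II$'$)} holds if $h''(0;d)$ exists and either $\dim\C=1$ or the restriction of $h$ to $\operatorname{span}\C$ has a stable derivative at $0$. For orthants and $d\in\T$, condition \textup{(II)} is equivalent to $\dim\C=1$.
\end{corollary}

\begin{proof}
The limit in (II$'$) equals $h''(0;d)$, so $L''_\C(d)=\max_{\nu\in\Lambda}\langle\nu,h''(0;d)\rangle$ and Corollary \ref{cor:cases}(a) applies. If $\dim\C=1$, then $d$ is isolated in $\C\cap\Sp$. If the restriction has a stable derivative, then $\|r(tu)-r(td)\|=O(t^2\|u-d\|)$. In both cases the existence of $h''(0;d)$ implies (II$'$).

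Finally, if $v\in\C\setminus\R d$, then $w=v-\langle v,d\rangle d$ violates (II). Conversely, if $w$ violates (II), then $d+sw\in\C$ for small $s>0$, so $\dim\C\ge2$.
\end{proof}

\begin{remark}
Theorem 2.1 of \cite{TYWX} is the sufficiency part of Corollary \ref{cor:radial} for orthants with $\dim\C=1$ or $\T=\emptyset$. Case (d) of Corollary \ref{cor:cases} recovers, for \eqref{VP}, the known rule of Jim\'enez and Novo \cite[Theorem 5.9]{JN}. Cases (a)--(c) need neither stability nor Hadamard differentiability, and (b) makes no second-order assumption at all.

If $D$ and $Q$ are semialgebraic, then so is $\rho$. Hence $\rho(s)=O(s^\theta)$ for some $\theta>0$, and (c) covers some H\"older exponents below $1$. Explicit exponents $\theta$ for semidefinite systems are due to Sturm \cite{Sturm}.

The use of $L$ together with Hoffman's lemma is classical \cite{LMO}, and the comparison of $\delta_k$ with $t_k$ extends the case analysis in \cite{TYWX}. What is added here is the estimate \eqref{absorb} and its dual in Claim 2, which allow the passage to $\C$ without a second-order expansion.
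\end{remark}

\begin{remark}
A constraint qualification is needed in Theorem \ref{main}(ii), even for polynomials. For $D=Q=\R_+$, $f(x)=x_2$, $g(x)=(x_2-x_1^2)^2$ and $\bar x=0$, one has $c(\bar x)=1$, while $L''_\C=0$ on $\T=\{(\pm1,0)\}$.
\end{remark}

\begin{example}
Let $D=\R^2_+$, $Q=\R_+$, $\bar x=0\in\R^3$, and
\[
f(x)=\big(x_3-|x_3|^{5/4},\ x_1\big),\qquad g(x)=x_1^2+x_2^2-x_3 .
\]
Then $\C=\{d:d_1\le0,\ d_3=0\}$, $\T=\C\cap\Sp$ and $\Lambda=\{(s,0,s):0\le s\le1\}$. MSCQ holds because $\nabla g(0)\ne0$. The restriction of $h$ to $\operatorname{span}\C$ is polynomial, and $h''(0;d)=(0,0,2)$ on $\T$. Corollary \ref{cor:radial} gives $c(\bar x)=1$.

Here (II) fails at every $d\in\T$, and $\nabla f$ is not stable. Moreover, the Lagrangian $\ell(x)=x_1^2+x_2^2-|x_3|^{5/4}$ satisfies $\ell(td+t^{3/2}e_3)/t^2\to-\infty$ for every $d\in\T$, where $e_3=(0,0,1)$. So a rule based on the lower Hadamard derivative of the Lagrangian does not apply either.
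\end{example}

The next example shows that $o$ cannot be replaced by $O$ in \eqref{H1}, in \eqref{H2}, or in Corollary \ref{cor:cases}(b).

\begin{example}\label{ex:half}
Let $D=Q=\R_+$, $\bar x=0\in\R^2$, $0<\alpha\le\gamma<1$, $a,b\in\R$, and
\[
g(x)=|x_1|^{1+\gamma}-x_2,\qquad f(x)=-g(x)+ax_1^2+bx_2\|x\|^\alpha .
\]
The gradients are H\"older continuous with exponent $\alpha$ near $0$, and $\nabla g(0)\ne0$. We have $\C\cap\Sp=\T=\{(\pm1,0)\}$ and $\Lambda=\{(s,s):0\le s\le1\}$. For $d\in\T$,
\[
L''_\C(d)=2\max\{a,0\},\qquad \omega_0(t)=O(t^\alpha),\qquad r(td)=O(t^{1+\gamma}).
\]
If $\alpha+\gamma>1$, Theorem \ref{main} gives $c(\bar x)=\max\{a,0\}$, although neither $f''(0;d)$ nor $g''(0;d)$ exists.

Now let $\alpha+\gamma=1$, for instance $\alpha=\gamma=1/2$. Then \eqref{H1} and \eqref{H2} hold with $O$ in place of $o$. The feasible points are $x=(x_1,|x_1|^{1+\gamma}+s)$ with $s\ge0$. For $s=0$ we have $f(x)=(a+b+o(1))x_1^2$. Since $\partial f/\partial x_2\ge1/2$ near $0$, in general
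\[
f(x)\ge(a+b+o(1))x_1^2+s/2,\qquad \|x\|^2=(1+o(1))x_1^2+o(s).
\]
Hence $c(\bar x)=\max\{a+b,0\}$. For $(a,b)=(1,-2)$, condition \eqref{SOC} holds but $\bar x$ is not a local minimizer. For $(a,b)=(-1,2)$, we have $c(\bar x)=1$ but \eqref{SOC} fails.
\end{example}

\section{Sharp conditions under a prescribed modulus of the derivatives}\label{sec:mod}

Ginchev and Ivanov \cite[Example 4]{GI} gave one $C^1$ problem for which (I) is not sufficient. We now identify all first-order data and all moduli for which this happens.

Fix $D$, $Q$ and a matrix $A$ with $\C\ne\{0\}$ and $\Lambda\ne\{0\}$. In the excluded cases, (I) can hold on $\T$ only if $\T=\emptyset$. Let $\psi\colon(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(t)\to0$ as $t\downarrow0$, and with $t\le\psi(t)$ and $\psi(2t)\le2\psi(t)$ for small $t$. Denote by $\mathcal P(A,\psi)$ the class of problems \eqref{VP} such that $\nabla h(0)=A$, $\|\nabla h(z)-A\|=O(\psi(\|z\|))$, and $h''(0;d)$ exists for all $d\in\R^n$.

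In this section $\chi$ is a fixed $C^\infty$ function supported in the unit ball, with $\chi(0)=1$.

\begin{theorem}\label{thm:class}
The following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] For every problem in $\mathcal P(A,\psi)$ that satisfies \textup{(I)} for all $d\in\T$, the point $\bar x$ is a strict local efficient solution of order $2$.
\item[\textup{(b)}] Either $\psi(t)=O(t)$, or $\dim\C=1$ and $\psi(t)\rho(t)=o(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (b). As in the proof of Corollary \ref{cor:radial}, condition (II$'$) holds, so $r(tu)=O(t^2)$ and (I) gives \eqref{SOC}. A constant multiple of $\psi$ is a gauge, and under either alternative it satisfies \eqref{balance}. Thus \eqref{H1} holds, and Theorem \ref{main}(i) gives (a).

Assume that (b) fails. We first find $t_k\downarrow0$, unit vectors $y_k\to d\in\C$ and numbers $\varepsilon_k\in(0,1]$ such that
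\begin{equation}\label{seq}
\dist(y_k,\R_+d)\ge\varepsilon_k,\qquad t_k+\dist(Ay_k,K)=O(\varepsilon_k\psi(t_k)).
\end{equation}
At least one of the following cases occurs.

\smallskip
\noindent\textbf{Case 1.} $\dim\C\ge2$, and $\varepsilon_k:=t_k/\psi(t_k)\to0$ for some $t_k\downarrow0$. Take any $d\in\C\cap\Sp$. The set $\C\cap\Sp$ contains a circular arc starting at $d$. For large $k$, choose $y_k\to d$ on this arc with $\dist(y_k,\R_+d)=\varepsilon_k$. Since $Ay_k\in K$, \eqref{seq} holds.

\smallskip
\noindent\textbf{Case 2.} $\psi(t_k)\rho(t_k)\ge\eta t_k$ for some $\eta>0$ and $t_k\downarrow0$. Let $v_k\ne0$ attain the maximum defining $\rho(t_k)$. Put
\[
y_k:=v_k/\|v_k\|,\qquad \varepsilon_k:=\dist(y_k,\C)=\rho(t_k)/\|v_k\|\in(0,1].
\]
Then
\[
t_k+\dist(Ay_k,K)\le2t_k/\|v_k\|\le2\eta^{-1}\varepsilon_k\psi(t_k)\to0 .
\]
A subsequence of $(y_k)$ therefore converges to some $d\in\C$, and \eqref{seq} holds along it.

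\smallskip
In both cases $\varepsilon_k\to0$, and we may assume that $t_{k+1}\le t_k/4$. Put $z_k:=t_ky_k$, and let $B_k$ be the closed ball with center $z_k$ and radius $\varepsilon_kt_k/2$. Since $t_k/2\le\|z\|\le3t_k/2$ on $B_k$, these balls are disjoint. Fix $\bar\nu\in\Lambda\setminus\{0\}$, let $p_k$ be the projection of $Az_k$ onto $K$, and put $b_k:=p_k-Az_k-t_k^2\bar\nu$. By \eqref{seq}, $\|b_k\|=O(\varepsilon_kt_k\psi(t_k))$. Take $\bar x=0$ and $(f,g):=h$, where
\[
h(z):=Az+\|z\|^2\bar\nu+\sum_k\chi\Big(\frac{2(z-z_k)}{\varepsilon_kt_k}\Big)b_k .
\]
On $B_k$ we have $\psi(t_k)\le2\psi(\|z\|)$ for large $k$. So the $k$th summand is $O(\|z\|\psi(\|z\|))$ and its derivative is $O(\psi(\|z\|))$, uniformly in $k$. Hence $h$ is $C^1$, $\nabla h(0)=A$ and $\|\nabla h(z)-A\|=O(\psi(\|z\|))$.

By \eqref{seq}, the ray $\R_+d$ meets no $B_k$. Any other ray from $0$ meets only finitely many, because the balls $t_k^{-1}B_k$ shrink to $d$. Thus $h''(0;y)=2\|y\|^2\bar\nu$ for all $y$. The problem belongs to $\mathcal P(A,\psi)$ and satisfies (I) with $\nu=\bar\nu$. However, $h(z_k)=p_k\in K$, so $z_k$ is feasible and $f(z_k)-f(0)\in-D$. Therefore $c(\bar x)=0$, and (a) fails.
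\end{proof}

\begin{remark}
Case 2 does not use the dimension of $\C$, and its balls $B_k$ miss $\C$. The resulting problem has $r(z)=\|z\|^2\bar\nu$ on $\C$ and satisfies \eqref{SOC}. So the form \eqref{balance} of \eqref{H1} is sharp for every $D$, $Q$ and $A$ as above. Case 1 shows that for $\dim\C\ge2$, condition (II$'$) cannot be replaced by the mere existence of $h''(0;d)$.
\end{remark}

For nonpolyhedral cones, even a one-dimensional critical cone does not make (I) sufficient.

\begin{example}
Consider, at $\bar x=0\in\R^3$, the problem
\[
\min\ x_1+x_3^2-3x_2\|x\|^\alpha\quad\text{s.t.}\quad
\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\succeq0,
\]
where $0<\alpha<1$ and $g(x)$ is the negative of the displayed matrix. Here $\C=\R_+e_3$ and $h''(0;e_3)=(2,0)$. Condition (I) holds with $\mu=1$ and $\lambda=\operatorname{diag}(1,0)$.

If $\|y\|\le1$ and $\dist(Ay,K)\le s$, then $|y_1|\le s$, $y_3\ge-s$ and $y_2^2\le2s(1+s)$. Hence $\rho(s)=O(\sqrt s)$, and Corollary \ref{cor:cases}(c) gives $c(\bar x)>0$ for $\alpha>1/2$. For $\alpha\le1/2$ and small $t>0$, the objective is negative at the feasible points $(t^2,t^{3/2},t)$.
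\end{example}

By Example \ref{ex:half}, the rule \eqref{SOC} fails at the H\"older exponent $1/2$. One can go below this exponent, still evaluating the data only on $\C$, by admitting approximate multipliers and penalizing their residual.

\begin{theorem}\label{thm:jet}
Let $\nabla h$ be H\"older continuous with exponent $\alpha\in(0,1]$ near $0$, and let $\rho(s)=O(s^\theta)$ with $\theta\in(0,1]$. Suppose that $(1+\alpha)(1+\alpha\theta)>2$. Choose $\tau$ with $2/(1+\alpha)<\tau<1+\alpha\theta$, and put
\[
G(z):=\max_{\nu\in\Delta}\Big[\langle\nu,h(z)\rangle-\|z\|^\tau\|\nabla h(z)^T\nu\|\Big].
\]
If $G''_\C(d)>0$ for all $d\in\T$, then $\bar x$ is a strict local efficient solution of order $2$. Under MSCQ the converse holds too, and $c(\bar x)=\frac12\inf_\T G''_\C$. For polyhedral $D$ and $Q$, this applies with $\tau=\sqrt2$ whenever $\alpha>\sqrt2-1$.
\end{theorem}

\begin{proof}
Near $0$ we have $h(z+w)=h(z)+\nabla h(z)w+O(\|w\|^{1+\alpha})$, uniformly in $z$. Since $\tau(1+\alpha)>2$, formula \eqref{minimax} gives
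\begin{equation}\label{G}
G(z)=\min_{\|w\|\le\|z\|^\tau}\sigma\big(h(z)+\nabla h(z)w\big)=\min_{\|w\|\le\|z\|^\tau}\sigma(h(z+w))+o(\|z\|^2).
\end{equation}
Suppose that $c(\bar x)<+\infty$, and take $d,t_k,u_k,z_k$ from Lemma \ref{lem:pen}(a). Then
\[
\dist(Az_k,K)\le\sigma(h(z_k))+\|r(z_k)\|=O(t_k^{1+\alpha}).
\]
Applying the definition of $\rho$ to $z_k/(2t_k)$ gives $\|z_k-t_ku_k\|=O(t_k^{1+\alpha\theta})$, which is at most $t_k^\tau$ for large $k$. By \eqref{G}, $G(t_ku_k)\le\sigma(h(z_k))+o(t_k^2)$. Hence $G''_\C(d)\le2c(\bar x)$, which proves sufficiency.

Now assume MSCQ, let $d\in\T$ be arbitrary, and choose $(t_k,u_k)\to(0,d)$ realizing $G''_\C(d)$. By \eqref{G}, there are $z_k$ with $\|z_k-t_ku_k\|\le t_k^\tau$ and $\sigma(h(z_k))=G(t_ku_k)+o(t_k^2)$. Since $\tau>1$, we have $\|z_k\|/t_k\to1$, and Lemma \ref{lem:pen}(b) gives $2c(\bar x)\le G''_\C(d)$. This proves the converse and the formula.

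For polyhedral cones we may take $\theta=1$, and $2/(1+\alpha)<\sqrt2<1+\alpha$ when $\alpha>\sqrt2-1$.
\end{proof}

The last example shows that no test on the critical cone can reach the exponent $\sqrt2-1$.

\begin{example}
Let $\alpha=\sqrt2-1$, $D=Q=\R_+$, $\bar x=0\in\R^2$, and
\[
g(x)=|x_1|^{\sqrt2}-x_2,\qquad f(x)=x_1^2-g(x).
\]
Both gradients are H\"older continuous with exponent $\alpha$ near $0$, $\nabla g(0)\ne0$, and $\C=\R\times\{0\}$. At a feasible point $(x_1,|x_1|^{\sqrt2}+s)$, $s\ge0$, the objective equals $x_1^2+s$. So $c(\bar x)=1$.

Put $t_k=4^{-k}$, $z_k=(t_k,t_k^{\sqrt2})$, and
\[
\tilde f(x):=f(x)-2\sum_{k\ge1}t_k^2\,\chi\big(2t_k^{-\sqrt2}(x-z_k)\big).
\]
The supports of the summands are disjoint, miss $\C$, and accumulate only at $0$. Each ray from $0$ meets finitely many of them. The sum is $O(\|x\|^2)$, and the gradient of its $k$th term is $O(t_k^{2-\sqrt2})$. Hence $\tilde f$ is $C^1$ and $\nabla\tilde f(0)=\nabla f(0)$.

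The $\alpha$-H\"older constant of the gradient of the $k$th term is a fixed multiple of $t_k^{2-\sqrt2(1+\alpha)}=1$. At most two terms contribute at any given pair of points. So $\nabla\tilde f$ is also H\"older continuous with exponent $\alpha$ near $0$. However, $z_k$ is feasible and $\tilde f(z_k)=-t_k^2$, so $\bar x$ is not a local minimizer of $\tilde f$ on $\F$.

The two problems have the same constraint. Their objectives agree on a neighborhood of $\C\setminus\{0\}$ and on an initial segment of every ray from $\bar x$. Hence no condition that uses only this information can characterize strict local efficiency of order $2$ for $C^{1,\sqrt2-1}$ data, even with one objective and one regular constraint.
\end{example}

\end{document}
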